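# Matching the Best Robust Linear Classifier under Arbitrary Attack Norms: Light-Tailed Non-Parametric Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary classification in $d$ dimensions and attacks in any norm, the smallest adversarial risk of a linear classifier can be approached by minimizing a non-convex smoothed loss. We ask whether this risk can be reached efficiently. We allow arbitrary labels, and assume that the one-dimensional projections of the features are sub-Gaussian and satisfy a small-ball condition.

Suppose the attack ball has a semidefinite representation of polynomial size, as for the $\ell_p$ (rational $p$), $\ell_\infty$, operator and nuclear norms. Then one convex program returns a certified polynomial classifier whose expected adversarial risk exceeds the best linear one by at most $\delta$, at the same attack budget. The program has size polynomial in $d$ for fixed $\delta$, and size $d^{\widetilde O(1/\delta^2)}$ when the projections have bounded densities. For an arbitrary norm of polynomial aspect ratio, given only by an oracle, we reach any fixed regret in quasi-polynomial time.

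A non-linear output is needed. Already for two Gaussian classes, finding a *linear* classifier with small regret is NP-hard for $\ell_p$ attacks with $p<2$, is hard under the Small-Set Expansion Hypothesis for $p>2$, and takes $e^{\Omega(\sqrt d)}$ queries for oracle norms.

## 1. Introduction

Linear classifiers are the simplest models for which robustness to adversarial perturbations can be studied exactly, since the worst attack is given by a dual norm. Training them optimally is another matter. No convex margin loss is calibrated for their adversarial 0/1 risk (Bao et al., 2020).

Dohmatob (2024) obtained a consistent estimator for every attack norm, under a small-ball assumption alone, by smoothing the 0/1 loss with a vanishing bandwidth. That estimator is the global minimizer of a non-convex function. The algorithms proposed for it are only known to reach stationary points, and the optimization question was left open.

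In this work, we study the computational cost of matching the best robust linear classifier for general attack norms. Our findings are as follows.

– *Consistency via a Convex Surrogate.* For attack balls with a semidefinite representation, we construct a convex loss on polynomial classifiers. Under small-ball and sub-exponential tail assumptions, its minimizer has regret $\delta$ with time and samples polynomial in $d$ and in the size of the representation, for each fixed $\delta$ (Theorem 4.2). It also matches every classifier built on a fixed number of linear features, provided the latter faces a slightly larger attack (Theorem 4.3).

– *Black-Box Norms.* Under small-ball and sub-Gaussian assumptions, an oracle for the dual norm suffices, at quasi-polynomial cost in the dimension and the aspect ratio (Theorem 4.4). The proof rests on Pisier's $K$-convexity theorem.

– *Hardness of Linear Estimators.* For $\ell_p$ attacks with $p\neq2$, no polynomial-time estimator with a linear output is consistent in this setting, under standard complexity assumptions (Theorem 4.5). For black-box norms there is an unconditional lower bound, which applies to every classifier that does not consult the norm at prediction time (Theorem 4.6).

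Compared with Dohmatob (2024), we add a tail assumption, and the exponent of $d$ in our sample size grows as $\delta\to0$. For statistical query algorithms such growth is unavoidable, even with Gaussian features and no attacker (Diakonikolas et al., 2021b).

## 2. Preliminaries and Problem Setting

### 2.1. Linear Classification and Adversarial Attacks

We observe an iid sample $(x_1,y_1),\dots,(x_n,y_n)$ from an unknown distribution $P$ on $\mathbb R^d\times\{\pm1\}$, with $d\ge2$. A Borel function $f$ defines the classifier $\operatorname{sign}f$, where $\operatorname{sign}0=1$. Given a norm $\|\cdot\|$ and a budget $\epsilon>0$, set

$$B:=\{u:\|u\|\le\epsilon\},\qquad H(w):=\max_{u\in B}w^\top u=\epsilon\|w\|_\star .$$

The budget may depend on $d$ in any way. Let $\mathcal F_{\rm lin}$ be the set of all affine functions $w^\top x+b$. It contains the constants and the homogeneous class used by Dohmatob (2024).

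### 2.2. Adversarial Risk and Adversarial Regret

**Definition 2.1.** The adversarial risk and the adversarial regret of $f$ are

$$E_B(f):=\mathbb P\big(\exists u\in B:\operatorname{sign}f(x+u)\ne y\big),\qquad R_B(f):=E_B(f)-\mathrm{OPT}_B,$$

where $\mathrm{OPT}_B:=\inf_{f\in\mathcal F_{\rm lin}}E_B(f)$.

The benchmark is linear, but $f$ need not be. The attacker knows $f$ and is computationally unbounded. For $f(x)=w^\top x+b$ with $w\neq0$,

$$\mathbb P\big(yf(x)<H(w)\big)\le E_B(f)\le\mathbb P\big(yf(x)\le H(w)\big).\tag{1}$$

### 2.3. Access to the Attack Norm

**Definition 2.2.** A *semidefinite representation* of $B$ of size $S$ is an affine map $A(u,v)$ into the symmetric matrices of order at most $S$, with at most $S$ auxiliary variables $v$, such that

$$B=\{u:\exists v,\ A(u,v)\succeq0\}$$

and $A(u,v)\succ0$ for some $(u,v)$.

Representations of polynomial size exist for $\ell_p$ with fixed rational $p$ or $p=\infty$, and for Mahalanobis, operator and nuclear norms. They are preserved by intersections, Minkowski sums and invertible linear maps (Ben-Tal & Nemirovski, 2001).

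**Definition 2.3.** A *black-box norm* with aspect ratio $\Lambda\ge1$ satisfies $\Lambda^{-1}B_2\subseteq B\subseteq\Lambda B_2$. It is accessed through an oracle which, given $w$, returns $H(w)$ and a point of $B$ attaining it.

As is customary, we count real arithmetic at unit cost, and we suppress the logarithmic dependence of convex solvers on magnitudes and precision (Grötschel et al., 1988).

### 2.4. Notations

The Euclidean norm is $|\cdot|$ and its unit ball is $B_2$. We write $a_+=\max(a,0)$, and $\Phi$ for the Gaussian distribution function. Unless stated otherwise, $g\sim N(0,I_d)$ and $g_1\sim N(0,1)$. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1/2)$.

## 3. The Proposed Estimators

### 3.1. A Convex Surrogate for the Adversarial Loss

Fix a semidefinite representation and a level $k\ge1$. Let $z(u)$ be the vector of monomials of degree at most $k$. Let $\mathcal K_k$ be the convex cone of polynomials $F(u)$ for which there is $Z\succeq0$ with

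$$F(u)=\big\langle Z,\ A(u,v)\otimes z(u)z(u)^\top\big\rangle\quad\text{for all }(u,v).\tag{2}$$

Every member of $\mathcal K_k$ is nonnegative on $B$. For a polynomial $f$ of degree at most $2k+1$, define

$$\ell_k(f;x,y):=\inf\big\{\xi\ge0:\ yf(x+\cdot)-1+2\xi\in\mathcal K_k\big\}.\tag{3}$$

This loss is convex in $f$. If $\ell_k(f;x,y)<1/2$, then $yf>0$ on $x+B$, and we call $(x,y)$ *certified*. Hence the certified risk

$$\overline E_B(f):=\mathbb P\big(\ell_k(f;x,y)\ge1/2\big)$$

is at least $E_B(f)$.

For a general polynomial, (3) may greatly overestimate the worst-case hinge loss. However, it is exact for polynomials of one linear feature, whatever the norm and the dimension.

**Lemma 3.1.** *(i) If $l$ is affine and nonnegative on $B$, and $Q$ is a sum of squares of degree at most $2k$, then $lQ\in\mathcal K_k$.*

*(ii) If $f(x)=\pi(w^\top x+b)$ with $\deg\pi\le2k+1$, then*

$$\ell_k(f;x,y)=\max_{|s|\le H(w)}\tfrac12\big(1-y\pi(w^\top x+b+s)\big)_+.\tag{4}$$

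*Proof.* (i) By strict feasibility and semidefinite duality, for every $w$ there is $Z_w\succeq0$ such that $H(w)-w^\top u=\langle Z_w,A(u,v)\rangle$ identically. Adding the identities for $w$ and $-w$ represents a positive constant. Thus $l=\langle Z_l,A\rangle$ for some $Z_l\succeq0$. If $Q=z^\top Gz$ with $G\succeq0$, take $Z=Z_l\otimes G$.

(ii) The inequality "$\ge$" holds because members of $\mathcal K_k$ are nonnegative on $B$. For the converse we may assume $w\ne0$. Put $\alpha=H(w)$, and let $\xi$ be the right side of (4). The polynomial $s\mapsto y\pi(w^\top x+b+s)-1+2\xi$ is nonnegative on $[-\alpha,\alpha]$. By the Markov–Lukács theorem it equals $(\alpha+s)Q_1(s)+(\alpha-s)Q_2(s)$, where $Q_1,Q_2$ are sums of squares of degree at most $2k$. Substitute $s=w^\top u$ and apply (i). □

### 3.2. The Estimator

Solve, to accuracy $1/n$, the semidefinite program

$$\min_{\deg f\le2k+1,\ \xi\ge0}\ \frac1n\sum_{i=1}^n\xi_i\quad\text{subject to}\quad y_if(x_i+\cdot)-1+2\xi_i\in\mathcal K_k\ \text{ for all }i.\tag{5}$$

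Then choose $\theta\in[-1,1]$ minimizing $\#\{i:y_i\theta\ge1-2\xi_i\}$, and output $\widehat f_{n,k}:=f-\theta$.

The program has size $n(Sd^k)^{O(1)}$. The level $k$ plays the role of an inverse bandwidth: it controls how sharp a step the polynomial $\pi$ in (4) can make.

### 3.3. The Estimator for Black-Box Norms

An oracle does not provide the certificates (2), so we relax the unknown direction $w$ instead. A *pseudo-expectation* of degree $D$ is a linear functional $\widetilde{\mathbb E}$ on polynomials in $w$ of degree at most $D$ such that

$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}F^2\ge0,\qquad\widetilde{\mathbb E}\big[(|w|^2-1)F\big]=0$$

whenever the degrees permit. Evaluation at a unit vector is an example.

The estimator uses a nondecreasing polynomial $\pi$ of degree $k$, a positive polynomial $q$, a finite grid $\mathcal G$ of pairs $(b,\alpha)$, and constants $\tau,M$. These are specified in Appendices B and D.

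**Training.** For each $(b,\alpha)\in\mathcal G$, solve a sample version of the convex program

$$\min_{\widetilde{\mathbb E}}\ \mathcal L:=\mathbb E_{x,y}\,\tfrac12\big(1-y\,\widetilde{\mathbb E}\,\pi(w^\top x+b-y\alpha)\big)_+\tag{6}$$

subject to

$$\mathbb E_g\Big(H\big(\widetilde{\mathbb E}[q(w^\top g)w]\big)-\alpha\,\widetilde{\mathbb E}\,q(w^\top g)\Big)_+\le\frac\tau\Lambda,\qquad\mathbb E_x\widetilde{\mathbb E}(w^\top x)^{4k}\le\delta M.\tag{7}$$

Keep the pair with the smallest value. If a constant classifier has smaller empirical error, output it instead. Otherwise define

$$\langle F\rangle:=\mathbb E_g\widetilde{\mathbb E}\big[q(w^\top g)F(w,g)\big],\qquad a(g):=\frac{\widetilde{\mathbb E}[q(w^\top g)w]}{\widetilde{\mathbb E}\,q(w^\top g)},\qquad\Sigma:=\big\langle(w-a)(w-a)^\top\big\rangle,$$

and let $\bar a:=a\min(1,\alpha/H(a))$. Draw $\theta$ uniformly from $[-1,1]$, once and for all.

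**Prediction.** Given a possibly attacked input $x'$, solve the convex program

$$\widehat x\in\arg\min\big\{z^\top\Sigma z:\ z\in x'+B,\ \widetilde{\mathbb E}(w^\top z)^{4k}\le M\big\},\tag{8}$$

and set

$$\widehat f(x'):=\big\langle\pi\big(w^\top\widehat x+\bar a(g)^\top(x'-\widehat x)+b\big)\big\rangle-\theta.\tag{9}$$

If (8) is infeasible, set $\widehat f(x')=1$.

One may think of $g$ as a noisy observation of $w$, and of $a(g)$ as the posterior mean. This is an actual vector, so the oracle can check that it is robust. The remainder $w-a(g)$ cannot be checked. We show that the least-squares step (8) removes almost all of the attack's effect on that remainder.

## 4. Statistical and Computational Analysis

### 4.1. Assumptions

**Assumption 4.1 (Small-Ball).** *There is a function $\eta$ with $\eta(r)\to0$ as $r\to0$ such that $\mathbb P(|yw^\top x-t|\le r)\le\eta(r)$ for all $|w|=1$ and $t\in\mathbb R$.*

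**Assumption 4.2 (Tails of Order $\nu\in\{1,2\}$).** *There is $\sigma>0$ such that $\mathbb E\exp\big((|w^\top x|/\sigma)^\nu\big)\le2$ for all $|w|=1$.*

The first assumption is that of Dohmatob (2024), with $w$ normalized in the Euclidean norm. Both concern one-dimensional projections only. Every isotropic log-concave marginal satisfies them, for any labels, with $\nu=1$, an absolute constant $\sigma$, and $\eta(r)=4r$.

### 4.2. Risk-Consistency of the Convex Estimator

We begin with a bound that needs no assumption on $P$.

**Theorem 4.1.** *Let $B$ have a semidefinite representation of size $S$. For every distribution $P$ and every $k\ge1$,*

$$\mathbb E\,\overline E_B(\widehat f_{n,k})\le\inf_{\deg f\le2k+1}\mathbb E\,\ell_k(f;x,y)+\frac{(Sd^k)^C}{\sqrt n}.\tag{10}$$

Write $n_k:=(Sd^k)^{2C}/\delta^2$, with $C$ as in (10). The following is our first main result.

**Theorem 4.2.** *Let $B$ have a semidefinite representation of size $S$, and let Assumptions 4.1 and 4.2 hold. Choose $\gamma\in(0,\sigma]$ with $\eta(\gamma)\le\delta$. There is $k_0=k_0(\delta,\gamma,\sigma)$, independent of $d$ and $B$, such that for all $k\ge k_0$ and $n\ge n_k$,*

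$$\mathbb E\,E_B(\widehat f_{n,k})\le\mathbb E\,\overline E_B(\widehat f_{n,k})\le\mathrm{OPT}_B+5\delta.$$

*If $\nu=2$, one can take $k_0=O\big(\sigma^2\gamma^{-2}\log^2(1/\delta)\big)$.*

For $\nu=2$, $\sigma=O(1)$ and $\eta(r)=O(r)$, the time and sample size are $S^{O(1)}d^{\widetilde O(1/\delta^2)}$. Up to logarithms, this exponent equals that of the statistical query lower bound for ordinary agnostic learning of halfspaces with Gaussian features (Diakonikolas et al., 2021b).

With $k=\lfloor c\log n/\log(dS)\rfloor$, the estimator runs in time $n^{O(1)}$ and needs no knowledge of $\sigma$ or $\eta$. Its expected regret is at most $o(1)$ whenever $\log n/\log(dS)\to\infty$.

**Remark 4.1.** The infimum in (10) and $\mathrm{OPT}_B$ are invariant under invertible affine changes of coordinates. The assumptions therefore only need to hold in some coordinate system. In particular, Theorem 4.2 covers every log-concave density, whatever its mean and covariance.

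For bounded data, the assumptions can be traded for a small loss in the budget.

**Corollary 4.1.** *Let $B$ have a semidefinite representation of size $S$. Suppose only that $\|x\|\le1$ almost surely, in the attack norm. Let $B'$ be the ball of radius $\epsilon+\gamma\le1$, with $\gamma>0$. If $k\ge C\gamma^{-1}\log(1/\delta)$ and $n\ge n_k$, then $\mathbb E\,\overline E_B(\widehat f_{n,k})\le\mathrm{OPT}_{B'}+2\delta$.*

The same estimator competes with non-linear models. Let $\mathcal F_m$ be the set of Borel functions of at most $m$ linear features of $x$. It contains all feedforward networks with $m$ units in the first layer, of any depth.

**Theorem 4.3.** *Let $B$ have a semidefinite representation of size $S$, and let Assumption 4.2 hold with $\nu=1$. For $\gamma\in(0,1]$, put $B'=(1+\gamma)B+\gamma B_2$. There is $k=k(m,\delta,\gamma,\sigma)$, independent of $d$ and $B$, such that for $n\ge n_k$,*

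$$\mathbb E\,\overline E_B(\widehat f_{n,k})\le\inf_{f\in\mathcal F_m}E_{B'}(f)+3\delta.$$

### 4.3. Black-Box Norms

Our second main result places no structural condition on the norm.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold with $\nu=2$ and known $\sigma,\eta$. For every black-box norm with aspect ratio $\Lambda$, the estimator of Section 3.3 satisfies $\mathbb E\,R_B(\widehat f)\le C\delta$. The sample size, the training time and the time per prediction are at most*

$$(d\Lambda)^{K\log^2(2d\Lambda)},$$

*where $K$ depends only on $\delta,\sigma,\eta$.*

### 4.4. Hardness of Linear Estimators

For a regular graph with normalized adjacency matrix $A$, the expansion of a nonempty vertex set $T$ is $1_T^\top(I-A)1_T/|T|$. We use the Small-Set Expansion Hypothesis (SSEH) of Raghavendra & Steurer (2010) in the following form (cf. Barak et al., 2012). For every $\zeta>0$ there is $\beta>0$ such that it is NP-hard to distinguish $N$-vertex regular graphs in which some set of size at most $\beta N$ has expansion at most $\zeta$ from those in which all such sets have expansion at least $1-\zeta$.

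**Theorem 4.5.** *Fix $p\in[1,\infty]$ with $p\ne2$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and assume SSEH if $p>2$. There are constants $\delta_0,K>0$ with the following property.*

*Consider $\ell_p$ attacks, with the budget given as input, on two equally likely Gaussian classes whose means have Euclidean norm at most $K$ and whose covariances lie between $I/4$ and $I$. No polynomial-time learner with output in $\mathcal F_{\rm lin}$ has expected regret at most $\delta_0$ on all such problems. This remains true if the benchmark is restricted to homogeneous linear classifiers.*

For these attacks, no polynomial-time implementation of the estimator of Dohmatob (2024) can therefore retain its regret guarantee. Yet the hard instances satisfy the assumptions of Theorem 4.2, so for rational $p$ and $p=\infty$ the program (5) solves them in polynomial time.

The next result explains why (8) uses the norm at prediction time.

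**Theorem 4.6.** *Let the labels be equally likely, with $x\mid y=1\sim N(0,I/4)$ and $x\mid y=-1\sim N(0,I)$. Consider a learner which makes at most $e^{\sqrt d/400}$ oracle queries and outputs any classifier that makes no further queries. For large $d$, there is a black-box norm with aspect ratio $d$ for which its expected regret is at least $1/25$.*

## 5. Related Work

### 5.1. Convex Surrogates

The negative results of Bao et al. (2020) and Awasthi et al. (2021) concern surrogate losses on fixed classes, such as linear models. We avoid them by enlarging the class of outputs while keeping the linear benchmark.

Polynomial regression followed by thresholding is due to Kalai et al. (2008). The degree $\widetilde O(1/\delta^2)$ for approximating a step appears in Diakonikolas et al. (2010). The cone (2) is a matrix sum-of-squares certificate of the kind studied by Scherer & Hol (2006). Training against semidefinite certificates was proposed by Raghunathan et al. (2018). Awasthi et al. (2019) linked robust learning to polynomial optimization, and gave algorithms for degrees one and two under $\ell_\infty$ attacks. Our argument needs the certificate to be tight only on the comparator, which is why high degrees cause no loss in the budget.

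### 5.2. Known Positive Results

Montasser et al. (2020) learn robust halfspaces in the realizable case and under random classification noise. Zou et al. (2021) analyze adversarial training with agnostic noise, and obtain bounds that scale at best like $\sqrt{\mathrm{OPT}}$.

For bounded data and $\ell_p$ attacks with $p\ge2$, Diakonikolas et al. (2020) give proper agnostic learners with a margin loss $\gamma$. For $\ell_\infty$, the exponent of $d$ in their running time is quadratic in $1/\gamma$. For fixed $\delta$, the exponent in Corollary 4.1 is linear in $1/\gamma$, and the corollary also covers $\ell_1$ and matrix norms.

For standard Gaussian features, proper agnostic learners are known (Diakonikolas et al., 2021a; Tikhonov & Vasilyan, 2026). For sub-Gaussian isotropic log-concave features, Lange & Vasilyan (2025) obtain near-optimal ordinary error together with Euclidean boundary volume $O(\epsilon+\delta)$. This bounds the adversarial regret by $O(\epsilon+\delta)$. Lange et al. (2026) study agnostic robust learning under strongly log-concave marginals, using polynomial approximation after Gaussian smoothing. We know of no earlier efficient algorithm that reaches $\mathrm{OPT}_B+\delta$ for general norms with arbitrary labels.

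For general norms the benchmark must be restricted. Take standard Gaussian features and $\ell_\infty$ attacks with $\epsilon=d^{-1/2}$. Any function of the signs of $\lfloor\delta\sqrt d\rfloor$ coordinates has adversarial risk at most $\delta$ on the labels it generates. Competing with all classifiers thus needs $2^{\Omega(\delta\sqrt d)}$ samples for small $\delta$.

### 5.3. Tools for Black-Box Norms and Lower Bounds

Reweighting pseudo-expectations by polynomials of a Gaussian projection comes from Barak et al. (2014). Decomposing a measure through noisy Gaussian observations is the idea behind stochastic localization (Eldan, 2020). Our Lemma D.1 bounds the residual covariance in an arbitrary norm, and (8) turns that bound into a defense.

The hidden-direction argument for Theorem 4.6 is in the spirit of Brieden et al. (2001). The link between analytically sparse vectors and small-set expansion is standard (Arora et al., 2015).

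## 6. Conclusion

For light-tailed features satisfying a small-ball condition, one convex program matches the best robust linear classifier under every attack norm with a small semidefinite representation. For sub-Gaussian features, arbitrary black-box norms of polynomial aspect ratio cost quasi-polynomial time. In both settings, our lower bounds show that efficient estimators must in general leave the linear class.

**Black-Box Norms.** We do not know whether Theorem 4.4 holds in polynomial time. The logarithm in Pisier's theorem cannot be removed in general, so this would need a different argument.

**Heavy Tails.** Our guarantees for unbounded data use a tail assumption. The complexity of improper learning under the small-ball condition alone is not settled here.

# Supplementary Material

## A. An Oracle Bound: Proof of Theorem 4.1

**The empirical certified risk.** Let $(f,\xi)$ be the solution of (5). If $y_i\theta<1-2\xi_i$, then $y_i(f-\theta)(x_i+\cdot)$ is a member of $\mathcal K_k$ plus a positive constant. Since $\mathcal K_k$ contains the nonnegative constants, $(x_i,y_i)$ is then certified for $f-\theta$.

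For $\theta$ uniform on $[-1,1]$, this condition fails with probability at most $\xi_i$. The chosen $\theta$ therefore leaves at most a fraction $n^{-1}\sum_i\xi_i$ of the sample uncertified. By optimality, the expectation of this fraction is at most $\inf_f\mathbb E\,\ell_k(f;x,y)+1/n$.

**Uniform convergence.** The condition $\ell_k(f;x,y)<1/2$ says that there exist $\xi\in[0,1/2)$ and a matrix $G$ such that $Z=GG^\top$ certifies $yf(x+\cdot)-1+2\xi$ in (2). Comparing coefficients turns this into an existential formula over the reals. Its number of variables, number of polynomials and degrees are all at most $(Sd^k)^{O(1)}$.

Eliminating the single block of quantifiers (Renegar, 1992) gives a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, with $\log(s\Delta)\le(Sd^k)^{O(1)}$. A class with $N$ real parameters defined by such a formula has VC dimension at most $2N\log_2(8es\Delta)$ (Goldberg & Jerrum, 1995). Here $N\le(d+1)^{2k+1}$, so the VC dimension is $V\le(Sd^k)^{O(1)}$.

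The expected uniform deviation between empirical and true certified risks is at most $C\sqrt{V/n}$. This proves (10). □

## B. Controlling the Bias: Proofs of Theorem 4.2 and Corollary 4.1

**Lemma B.1.** *For $\gamma>0$, there is a continuous, odd, nondecreasing $\psi:\mathbb R\to[-1,1]$ with $\psi(\gamma)\ge1-\delta$ and the following property. For every $k\ge C\log(1/\delta)$ there is a nondecreasing polynomial $\pi$ of degree at most $2k+1$ such that*

$$\mathbb E\max_{|t|\le T}|\pi(t)-\psi(t)|\le\delta$$

*for every random variable $T\ge0$ with $\|T\|_{L^{2k+1}}\le c\gamma k/\log(1/\delta)$.*

*Proof.* Let $j=\lceil\log(6/\delta)\rceil$ and $\Omega=2j/\gamma$, and put

$$\chi(t)=\Big(\frac{\sin(2t/\gamma)}{2t/\gamma}\Big)^j.$$

This is the characteristic function of a variable bounded by $\Omega$, so $|\chi^{(i)}|\le\Omega^i$ for all $i$. In particular $I:=\int_0^\infty\chi^2\ge1/(3\Omega)$. Set $\psi(t)=I^{-1}\int_0^t\chi^2$. Then

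$$1-\psi(\gamma)\le3\Omega\int_\gamma^\infty\Big(\frac\gamma{2t}\Big)^{2j}dt\le6\cdot4^{-j}\le\delta.$$

Let $\chi_k$ be the Taylor polynomial of $\chi$ of degree $k-1$, and set $\pi(t)=I^{-1}\int_0^t\chi_k^2$. Put $V=e\Omega T/k$. On $[-T,T]$ we have $|\chi_k-\chi|\le V^k$, and hence

$$|\pi-\psi|\le3\Omega T\,(2V^k+V^{2k})=\frac{3k}e\big(2V^{k+1}+V^{2k+1}\big).$$

The hypothesis gives $\|V\|_{L^{2k+1}}\le1/2$. The expectation is therefore at most $2k2^{-k}\le\delta$. □

We also need a classical fact about weighted approximation.

**Lemma B.2.** *For every bounded continuous $\psi$ on $\mathbb R^m$ and all $\sigma,\zeta>0$, there is a polynomial $\pi$ with $|\pi(t)-\psi(t)|\le\zeta e^{|t|/\sigma}$ for all $t$.*

*Proof.* Suppose a finite signed measure $\mu$ annihilates $\pi(t)e^{-|t|/\sigma}$ for every polynomial $\pi$. The Fourier transform of $e^{-|t|/\sigma}\mu$ is analytic near $\mathbb R^m$, and all its derivatives vanish at zero. Thus $\mu=0$. By Hahn–Banach, these functions are dense in $C_0(\mathbb R^m)$. □

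Let $W=\sigma(\log(2/\delta))^{1/\nu}$, so that $\mathbb P(|w^\top x|>W)\le\delta$ for unit $w$. Define

$$\mathcal G:=\big\{(b,\alpha)\in(\gamma/2)\mathbb Z^2:\ \alpha>0,\ |b|+\alpha\le W+\gamma\big\}.$$

**Lemma B.3.** *Let Assumptions 4.1 and 4.2 hold, with $0<\gamma\le\sigma$ and $\eta(\gamma)\le\delta$. There is a polynomial $\pi$, depending only on $\delta,\gamma,\sigma,\nu$, such that for every attack norm one of the following holds.*

*(a) A constant classifier has risk at most $\mathrm{OPT}_B+2\delta$.*

*(b) There are a unit vector $w_\star$ and $(b,\alpha)\in\mathcal G$ with $H(w_\star)\le\alpha$ and*

$$\mathbb E\max_{|s|\le\alpha}\tfrac12\big(1-y\pi(w_\star^\top x+b+s)\big)_+\le\mathrm{OPT}_B+4\delta.$$

*If $\nu=2$, then $\pi$ is nondecreasing and has degree $O(\sigma^2\gamma^{-2}\log^2(1/\delta))$.*

*Proof.* Choose $f\in\mathcal F_{\rm lin}$ with $E_B(f)\le\mathrm{OPT}_B+\delta$. If $f$ is constant, (a) holds. Otherwise normalize so that $f(x)=w_\star^\top x+b_0$ with $|w_\star|=1$, and put $\alpha_0=H(w_\star)$.

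Suppose $|b_0|+\alpha_0>W$. If $b_0\ge0$, a negative example is robustly correct only if $w_\star^\top x<-W$. Thus $E_B(f)\ge\mathbb P(y=-1)-\delta$, and (a) holds. The case $b_0<0$ is symmetric.

Otherwise, round $\alpha_0$ up and $b_0$ towards zero to obtain $(b,\alpha)\in\mathcal G$. If $yf(x)\ge\alpha_0+2\gamma$, then $y(w_\star^\top x+b+s)\ge\gamma$ for all $|s|\le\alpha$. By (1) and Assumption 4.1, applied once for each label,

$$\mathbb P\big(yf(x)<\alpha_0+2\gamma\big)\le E_B(f)+2\eta(\gamma)\le\mathrm{OPT}_B+3\delta.$$

With $\psi$ from Lemma B.1 in place of $\pi$, the expectation in (b) is therefore at most $\mathrm{OPT}_B+3\delta+\delta/2$.

It remains to ensure $\mathbb E\max_{|t|\le T}|\pi-\psi|\le\delta$ for $T=|w_\star^\top x|+W+\gamma$. If $\nu=2$ and $k\ge\log(2/\delta)$, then $\|T\|_{L^{2k+1}}\le C\sigma\sqrt k$. Lemma B.1 thus applies with $k=\lceil C\sigma^2\gamma^{-2}\log^2(1/\delta)\rceil$. If $\nu=1$, apply Lemma B.2 with $\zeta=\frac\delta2e^{-(W+\gamma)/\sigma}$. □

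*Proof of Theorem 4.2.* For the constants $\pm1$, the loss $\ell_k$ is the 0/1 loss. By Lemmas 3.1 and B.3, the infimum in (10) is at most $\mathrm{OPT}_B+4\delta$ once $2k+1\ge\deg\pi$. The remaining term in (10) is at most $\delta$. □

*Proof of Corollary 4.1.* Constant comparators are handled as above. Let $f(x)=w^\top x+b$ with $\|w\|_\star=1$. If $|b|>1$, then $f$ has constant sign on the data, so a constant does at least as well. Otherwise apply Lemma B.1 with $T=3$. By (4) and (1),

$$\mathbb E\,\ell_k(\pi\circ f;x,y)\le\mathbb P\big(yf(x)<\epsilon+\gamma\big)+\delta\le E_{B'}(f)+\delta.$$

Now use (10). □

## C. Non-Linear Benchmarks: Proof of Theorem 4.3

**Normalization.** Let $f\in\mathcal F_m$ be nonconstant. Decreasing $m$ if needed, $f$ is a function of $Ux$, where $U$ has $m$ orthonormal rows. By John's theorem there is an invertible $T$ with

$$B_2\subseteq TUB'\subseteq\sqrt m\,B_2 .$$

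Since $UB'\supseteq\gamma B_2$, we have $\|T\|_{op}\le\sqrt m/\gamma$. Put $V=TU$ and $t=Vx$, and write $f(x)=F(t)$. By Jensen's inequality, $\mathbb Ee^{|t|/\sigma'}\le2$ with $\sigma'=\sigma m^{3/2}/\gamma$.

Since $(1+\gamma)VB\subseteq VB'$ and $B_2\subseteq VB'$, convexity gives $VB+(\gamma/2)B_2\subseteq VB'$. Fix a grid of cubes of diameter $\gamma/4$, and let $\Pi$ be the convex hull of those that meet $VB$. Then

$$VB\subseteq\Pi,\qquad\Pi+(\gamma/4)B_2\subseteq VB',$$

and $\Pi$ belongs to a finite family depending only on $m,\gamma$.

**Approximation.** Let $S_\pm$ be the set of $t$ such that $\operatorname{sign}F=\pm1$ throughout $t+VB'$. The sets $S_++\Pi$ and $S_-+\Pi$ are at distance at least $\gamma/2$. Hence some $(4/\gamma)$-Lipschitz $\psi:\mathbb R^m\to[-1,1]$ equals $\pm1$ on them.

By Arzelà–Ascoli, the set of all $(4/\gamma)$-Lipschitz functions with values in $[-1,1]$ is compact for the norm $\sup_t|\psi(t)|e^{-|t|/\sigma'}$. Lemma B.2 thus provides a finite family of polynomials, depending only on $m,\delta,\gamma,\sigma$, which contains a $\pi$ with $|\pi(t)-\psi(t)|\le\delta e^{(|t|-\sqrt m)/\sigma'}$. Since $\Pi\subseteq\sqrt mB_2$,

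$$\mathbb E\max_{s\in\Pi}\tfrac12\big(1-y\pi(t+s)\big)_+\le E_{B'}(f)+\delta.\tag{11}$$

**Certification.** Fix one of the finitely many pairs $(\pi,\Pi)$, and let $l_j\ge0$ be the facet inequalities of $\Pi$. For a polynomial $G$ of degree at most $\deg\pi$, let $\xi_k(G)$ be the infimum of all $\xi\ge0$ such that

$$G-1+2\xi=Q_0+\sum_jl_jQ_j,$$

where the $Q_j$ are sums of squares of degree at most $2k$. Each $l_j(Vu)$ is nonnegative on $B$. For $2k+1\ge\deg\pi$, Lemma 3.1(i) therefore gives

$$\ell_k(\pi\circ V;x,y)\le\xi_k\big(y\pi(t+\cdot)\big).$$

Every polynomial that is strictly positive on a compact polytope has a representation of this form for some $k$ (Putinar, 1993; the facet inequalities generate an Archimedean quadratic module). Thus $\xi_k(G)$ decreases to $\max_\Pi\frac12(1-G)_+$.

Applying this to the monomials and their negatives shows that, for some $k_1$, the function $\xi_{k_1}$ is finite and grows at most linearly in the coefficients of $G$. For $k\ge k_1$, the functions $\xi_k$ are finite and convex, hence continuous. By Dini's theorem they converge uniformly on compact sets.

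Moreover, $\xi_k(y\pi(t+\cdot))$ is bounded by a fixed polynomial in $|t|$, and $\mathbb Ee^{|t|/\sigma'}\le2$. For some $k$ depending only on $\pi,\Pi,\sigma',\delta$, its expectation therefore exceeds the left side of (11) by at most $\delta$. Take the largest such $k$ over the finite family and apply (10). □

## D. Black-Box Norms: Proof of Theorem 4.4

Fix $\gamma\in(0,\sigma]$ with $\eta(\gamma)\le\delta$. Take $\pi$ and $\mathcal G$ from Appendix B, and let

$$k=\deg\pi,\qquad M=8(2k)!\,\sigma^{4k}/\delta .$$

Below, $K_1,K_2,\dots$ depend only on $\delta,\sigma,\eta$. The parameters $\tau\in(0,1]$ and $\lambda\ge1$ are chosen in Section D.3.

### D.1. The Weight Polynomial

Let $J$ be the smallest even integer with $J\ge15\lambda^2$, and let $D=J+4k$. Define

$$q_0(t)=\frac1{Z_0}\sum_{i=0}^J\frac{(\sqrt2\lambda t)^i}{i!},\qquad r_0(t)=\frac{(\sqrt2\lambda t)^J}{Z_0\,J!},$$

where $Z_0\ge1$ is chosen so that $\mathbb Eq_0(g_1)=1$. Even truncations of the exponential series are positive, so $q_0>0$. Put

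$$q(t)=\mathbb E\,q_0\big((t+g_1)/\sqrt2\big),\qquad r(t)=\mathbb E\,r_0\big((t+g_1)/\sqrt2\big).$$

Then $q>0$, $r\ge0$, $\mathbb Eq(g_1)=1$, and

$$q'=\lambda(q-r),\qquad\mathbb E\,r(g_1)\le\frac{\lambda^J}{(J/2)!}\le e^{-7\lambda^2}.\tag{12}$$

We use three standard properties of pseudo-expectations.

1. A nonnegative univariate polynomial is a sum of squares. Weighting $\widetilde{\mathbb E}$ by $q(w^\top g)$ or $r(w^\top g)$ therefore preserves positivity on squares, and with it the Cauchy–Schwarz inequality.
2. For a unit vector $v$, the polynomial $1-(v^\top w)^2$ is a sum of squares modulo $|w|^2-1$.
3. A Gaussian average of a polynomial in $w^\top g$ is a polynomial in $|w|^2$. Under $\widetilde{\mathbb E}$ it may be computed as if $|w|=1$.

Write $Z(g)=\widetilde{\mathbb E}q(w^\top g)$. These properties give $Z>0$, $\mathbb EZ(g)=1$, $|a(g)|\le1$ and $\Sigma\succeq0$. They also give $\langle F\rangle=\widetilde{\mathbb E}F$ when $F$ has degree at most $4k$ and does not depend on $g$.

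Since $H(a-\bar a)=(H(a)-\alpha)_+\le\Lambda$, the first constraint in (7) implies

$$\mathbb E_g\big[Z(g)H(a-\bar a)^2\big]\le\tau,\qquad\mathbb E_g\big[Z(g)H(a)^2\big]\le2\alpha^2+2.\tag{13}$$

### D.2. The Residual Covariance Is Small in the Dual Norm

We use two published results.

*$K$-convexity* (Pisier, 1989, Theorem 2.5, with John's theorem). Let $N$ be any norm on $\mathbb R^d$, and let $\xi,g$ be independent standard Gaussian vectors. For every square-integrable $F:\mathbb R^d\to\mathbb R^d$,

$$\mathbb E_g\,N\big(\mathbb E[F(\xi)\xi^\top]\,g\big)^2\le C\log^2(2d)\,\mathbb E\,N(F(\xi))^2.\tag{14}$$

*Sub-Gaussian comparison* (Talagrand, 2021, Theorem 2.10.11). If $x$ is centered and satisfies Assumption 4.2 with $\nu=2$, then every seminorm $N$ satisfies

$$\mathbb EN(x)\le C\sigma\,\mathbb EN(g).\tag{15}$$

Multiplying $x$ by an independent sign shows that (15) holds without centering.

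**Lemma D.1.** *If $\widetilde{\mathbb E}$ satisfies (7), then*

$$\mathbb E_xH(\Sigma x)\le C\sigma\Big(\frac{(1+\alpha)\log(2d)}\lambda+\Lambda\sqrt d\,e^{-7\lambda^2}\Big).$$

*Proof.* The function $z\mapsto\widetilde{\mathbb E}q_0(w^\top z)$ is an actual probability density with respect to the standard Gaussian measure. Let $Y_0$ have this density, let $\xi$ be an independent standard Gaussian vector, and set

$$Y=(Y_0+\xi)/\sqrt2,\qquad\Gamma=\mathbb E[a(Y)\xi^\top].$$

To compute $\Gamma$, change variables to $Y_0=(g+g')/\sqrt2$ and $\xi=(g-g')/\sqrt2$, so that $Y=g$. Under the Gaussian reference measure, $g$ and $g'$ are independent. Integrating over $g'$, by parts in the second identity, gives

$$\mathbb E_{g'}\widetilde{\mathbb E}\,q_0(w^\top Y_0)=Z(g),\qquad\mathbb E_{g'}\big[g'\,\widetilde{\mathbb E}\,q_0(w^\top Y_0)\big]=\widetilde{\mathbb E}\big[q'(w^\top g)w\big].$$

Thus $Y$ has density $Z$, and

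$$\sqrt2\,\Gamma=\mathbb E_g\Big[Z(g)a(g)g^\top-a(g)\,\widetilde{\mathbb E}\big[q'(w^\top g)w^\top\big]\Big].$$

Now $Z(g)a(g)=\widetilde{\mathbb E}[q(w^\top g)w]$ is a polynomial in $g$. A second integration by parts, followed by (12), yields

$$\sqrt2\,\Gamma=\mathbb E_g\widetilde{\mathbb E}\big[q'(w^\top g)(w-a)w^\top\big]=\lambda(\Sigma-\Xi),\tag{16}$$

where $\Xi=\mathbb E_g\widetilde{\mathbb E}[r(w^\top g)(w-a)w^\top]$. Here we used $\widetilde{\mathbb E}[q(w^\top g)(w-a)]=0$.

By Cauchy–Schwarz, property 2 and $|a|\le1$, we have $\|\Xi\|_{op}\le2\,\mathbb Er(g_1)$. Hence

$$\mathbb EH(\Xi g)\le2\Lambda\sqrt d\,e^{-7\lambda^2}.$$

Apply (14) with $N=H$, conditionally on $Y_0$. By Jensen's inequality and (13),

$$\mathbb EH(\Gamma g)\le C\log(2d)\big(\mathbb EH(a(Y))^2\big)^{1/2}\le C(1+\alpha)\log(2d).$$

These two bounds and (16) control $\mathbb EH(\Sigma g)$. Finally, apply (15) to the seminorm $H(\Sigma\,\cdot)$. □

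### D.3. Robustness of the Prediction Rule

**Lemma D.2.** *Suppose $\widetilde{\mathbb E}$ satisfies (7), and $\widetilde{\mathbb E}(w^\top x)^{4k}\le M$. Then for every $u\in B$ and $y\in\{\pm1\}$,*

$$y\big(\widehat f(x+u)+\theta\big)\ge y\,\widetilde{\mathbb E}\,\pi(w^\top x+b-y\alpha)-K_1\sqrt{H(\Sigma x)+\tau}.$$

*Proof.* Let $x'=x+u$ and $e=\widehat x-x$. The point $x$ is feasible in (8). Hence $e\in2B$ and $\widehat x^\top\Sigma\widehat x\le x^\top\Sigma x$, which gives

$$e^\top\Sigma e\le-2e^\top\Sigma x\le4H(\Sigma x).$$

Define

$$X=w^\top x+\bar a^\top u+b,\qquad X'=w^\top\widehat x+\bar a^\top(x'-\widehat x)+b.$$

Then $X'-X=(w-\bar a)^\top e$. Writing $w-\bar a=(w-a)+(a-\bar a)$, the cross term vanishes under $\langle\cdot\rangle$. By (13),

$$\big\langle(X'-X)^2\big\rangle=e^\top\Sigma e+\mathbb E_g\big[Z(g)\,((a-\bar a)^\top e)^2\big]\le4H(\Sigma x)+4\tau.\tag{17}$$

For fixed $g$, the quantities $X-w^\top x$ and $X'-w^\top\widehat x$ are real numbers bounded by $|b|+\alpha\le W+\gamma$. For such a number $s$ and $i<k$, the univariate inequality $(t+s)^{4i}\le K_2(1+t^{4k})$ holds. Therefore $\langle X^{4i}\rangle$ and $\langle X'^{4i}\rangle$ are at most $K_2(1+M)$.

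The difference $\pi(X')-\pi(X)$ is a fixed linear combination of terms $(X'-X)X^iX'^j$ with $i+j<k$. Two applications of Cauchy–Schwarz to each term, together with (17), give

$$\big|\langle\pi(X')\rangle-\langle\pi(X)\rangle\big|\le K_1\sqrt{H(\Sigma x)+\tau}.$$

Finally, $|\bar a^\top u|\le\alpha$ and $\pi$ is nondecreasing. Thus $y\pi(X)-y\pi(w^\top x+b-y\alpha)$ is, for each $g$, a nonnegative univariate polynomial in $w^\top x$. Its value under $\langle\cdot\rangle$ is nonnegative. Since $\widehat f(x')+\theta=\langle\pi(X')\rangle$, the lemma follows. □

Choose $\tau$ so that $K_1\sqrt{2\tau}\le\delta$. Then choose $\lambda=K_3\log(2d\Lambda)$ so that Lemma D.1 gives $\mathbb EH(\Sigma x)\le\tau$. This makes $D\le K_4\log^2(2d\Lambda)$.

By (7) and Markov's inequality, the condition on $x$ in Lemma D.2 fails with probability at most $\delta$. When it holds, an attack can succeed only if $y\theta$ is at least the lower bound in that lemma. Averaging over $\theta$ and $(x,y)$, every $\widetilde{\mathbb E}$ satisfying (7) obeys

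$$\mathbb E_\theta\,E_B(\widehat f)\le\mathcal L+2\delta.\tag{18}$$

### D.4. Sampling and Running Time

A pseudo-expectation is specified by at most $(d+1)^D$ moments, each in $[-1,1]$. The three integrands in (6) and (7) are convex and Lipschitz in these moments. The integrands and their Lipschitz constants have $L^2$ bounds $(d\Lambda)^{K_5D}$, by Gaussian and sub-Gaussian moment estimates.

The usual covering bound for Lipschitz parametric classes now applies. With $(d\Lambda)^{K_6D}$ samples of $(x,y)$ and of $g$, all three expectations are estimated uniformly to within

$$\min\{\delta,\ \tau/(2\Lambda),\ \delta M/4\},$$

with probability at least $1-\delta$. So are the risks of the two constants.

In the sample program, halve both right-hand sides of (7). On the event above, every feasible solution then satisfies (7).

In case (b) of Lemma B.3, evaluation at $w_\star$ is feasible. Indeed its first constraint vanishes identically, and $\mathbb E(w_\star^\top x)^{4k}\le2(2k)!\,\sigma^{4k}=\delta M/4$. Its objective is at most $\mathrm{OPT}_B+4\delta$. In case (a), a constant does at least as well. The selected candidate thus has population value at most $\mathrm{OPT}_B+6\delta$, and (18) gives expected regret $O(\delta)$.

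The oracle supplies subgradients of $H$, so the ellipsoid method solves the sample program in time $(d\Lambda)^{K_7D}$. It also solves (8). That program is convex because $\Sigma\succeq0$, and because the Hessian form of $z\mapsto\widetilde{\mathbb E}(w^\top z)^{4k}$ is the pseudo-expectation of a square.

Lastly, $\Sigma$ and the coefficients of (9), viewed as a polynomial in $(\widehat x,x'-\widehat x)$, are Gaussian integrals. Estimate them once, during training, to accuracy $(d\Lambda)^{-K_8}$ with probability at least $1-\delta$. This takes $(d\Lambda)^{K_9D}$ draws, and the estimate of $\Sigma$ is positive semidefinite. Outside probability $\delta$ we have $|x|\le\sigma\sqrt{d/\delta}$, and then $|\widehat x|\le|x|+2\Lambda$ and $|x'-\widehat x|\le\Lambda$. On such points these errors change the bound in Lemma D.2 by at most $\delta$. □

## E. Proofs of the Lower Bounds

### E.1. Two Gaussian Classes

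Let $0\preceq L\preceq I$, let the labels be equally likely, and take

$$x\mid y=1\sim N\big(\mu,(I+3L)/4\big),\qquad x\mid y=-1\sim N(\mu,I).\tag{19}$$

For a unit vector $w$, the classifier $w^\top(x-\mu)-b$ has adversarial risk

$$\Psi(s,\alpha,b)=\tfrac12\Phi\Big(\frac{b+\alpha}s\Big)+\tfrac12\Phi(\alpha-b),$$

where $s=\frac12\sqrt{1+3w^\top Lw}\in[\frac12,1]$ and $\alpha=H(w)$. Put $G(s,\alpha)=\inf_b\Psi(s,\alpha,b)$.

We have $\Psi\ge1/2$ for $b\ge-\alpha$, and $\Psi\to1/2$ as $b\to-\infty$. Thus either $G=1/2$, or the infimum is attained at some $b<-\alpha$, where $\Psi$ is strictly increasing in both $s$ and $\alpha$. It follows that $G$ is nondecreasing in each argument, and strictly increasing wherever $G<1/2$. Also, $G$ is continuous in $\alpha$, and $G(1/2,0)<1/2$.

### E.2. Proof of Theorem 4.5

Let $p^\star$ be the conjugate exponent of $p$.

**Lemma E.1.** *Assume SSEH if $p>2$. There is $\kappa\in(0,1)$ such that for every $\zeta>0$ there is $K'$ for which the following problem is NP-hard. Given $0\preceq L\preceq I$, $t>0$ and a vector $e$ with $|e|\le K'$, distinguish between:*

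*Yes: some unit $w$ has $w^\top Lw\le\zeta$, $\|w\|_{p^\star}\le t$ and $w^\top e=1$.*

*No: every unit $w$ has $w^\top Lw\ge\kappa$ or $\|w\|_{p^\star}\ge(1+\kappa)t$.*

*Proof for $p<2$.* Consider 3-CNF formulas with $m$ clauses in which each variable occurs exactly five times. For some $c>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $cm$ clauses (Feige, 1998).

Use one coordinate for each variable, and three coordinates $s_j,s_j',z_j$ for each clause, so that $d=18m/5$. Let $l_{j1},l_{j2},l_{j3}$ be the signed coordinates of the literals of clause $j$, and let $\bar z$ be the average of the $z_j$. Define

$$31\,w^\top Lw=\sum_j(l_{j1}+l_{j2}+l_{j3}+s_j+s_j'-z_j)^2+\sum_j(z_j-\bar z)^2 .$$

By Cauchy–Schwarz, $0\preceq L\preceq I$. Put $t=d^{1/p^\star-1/2}$. Let $e$ equal $\sqrt d/m$ on the coordinates $z_j$, and zero elsewhere.

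A satisfying assignment extends to a sign vector $v$ with all $z_j=1$ and $v^\top Lv=0$. Then $w=v/\sqrt d$ gives the Yes case.

Now suppose every assignment violates at least $cm$ clauses, and let $v$ be any sign vector. Replacing $v$ by $-v$ if needed, assume $\bar z\ge0$. A violated clause contributes at least $1$ to the second sum if $z_j=-1$, and at least $4$ to the first sum otherwise. Hence $v^\top Lv/d\ge c'$ for an absolute constant $c'>0$.

If $|w|=1$ and $\|w\|_{p^\star}<(1+\kappa)t$, Hölder's inequality gives

$$\|w\|_1/\sqrt d\ge(1+\kappa)^{-p^\star/(p^\star-2)},$$

with exponent $-1$ when $p^\star=\infty$. Thus $|w-\operatorname{sign}(w)/\sqrt d|^2=2-2\|w\|_1/\sqrt d\le c'/4$ for small $\kappa$. It follows that $w^\top Lw\ge c'/4\ge\kappa$, which is the No case.

*Proof for $p>2$.* Take an SSEH instance with a small parameter $\zeta'\le\zeta/2$, and put $h=\beta N$. We may assume $h\ge2$. Add one coordinate, indexed by $0$, and set

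$$L=\operatorname{diag}\big(1,(I-A)/2\big),\qquad t=2h^{1/p^\star-1/2},\qquad e=e_0/\sqrt{\zeta'},\qquad\kappa=1/100.$$

If $T$ has size at most $h$ and expansion at most $\zeta'$, then $w=\big(\sqrt{\zeta'},\sqrt{1-\zeta'}\,1_T/\sqrt{|T|}\big)$ gives the Yes case.

Now suppose all sets of size at most $h$ have expansion at least $1-\zeta'$. Assume, for a contradiction, that a unit vector $w=(w_0,z)$ has $w^\top Lw<\kappa$ and $\|w\|_{p^\star}<2t$. Then $|z|^2>0.99$.

Choose $\vartheta$ with $\vartheta^{2-p^\star}(2t)^{p^\star}=1/4$, and put $v_i=(|z_i|-\vartheta)_+$. Since $\sum_i\min(|z_i|,\vartheta)^2\le1/4$, we have $|v|\ge0.49$. The support of $v$ has size at most $(2t/\vartheta)^{p^\star}=M_ph$, where $M_p$ depends only on $p$.

For a set $T$ with $h<|T|\le M_ph$, averaging over its subsets of size $\lfloor h\rfloor$ gives

$$\frac{1_T^\top A1_T}{|T|}\le\frac{\zeta'|T|}{\lfloor h\rfloor-1}\le3M_p\zeta'.$$

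For small $\zeta'$, all subsets of the support of $v$ therefore have expansion at least $1/2$. Cheeger's inequality for the level sets of $v$ gives $v^\top(I-A)v\ge|v|^2/8$. The map $z_i\mapsto v_i$ is 1-Lipschitz, so

$$w^\top Lw\ge\tfrac12v^\top(I-A)v\ge0.49^2/16>\kappa,$$

a contradiction. □

*Proof of Theorem 4.5.* Let $s_0=\frac12\sqrt{1+3\kappa}$. Choose $\alpha_0>0$ so that $G_0:=G(1/2,\alpha_0)<G(s_0,0)$, and let $b_\star<-\alpha_0$ attain $G_0$. Define $\delta_0>0$ by

$$G_0+4\delta_0=\min\big\{G(s_0,0),\ G(1/2,(1+\kappa)\alpha_0)\big\}.$$

Choose $\zeta$ so small that $\Psi(\frac12\sqrt{1+3\zeta},\alpha_0,b_\star)\le G_0+\delta_0$. Given an instance of Lemma E.1, use the distribution (19) with $\mu=-b_\star e$ and $\epsilon=\alpha_0/t$.

In the Yes case, $w^\top(x-\mu)-b_\star=w^\top x$ is homogeneous and has risk at most $G_0+\delta_0$. In the No case, every member of $\mathcal F_{\rm lin}$ has risk at least $G_0+4\delta_0$.

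Suppose a learner has expected regret at most $\delta_0$. In the Yes case, Markov's inequality shows that its output has risk at most $G_0+3\delta_0$ with probability at least $\delta_0$. We can sample from (19), and we can evaluate the risk of the output through $\Psi$. Running the learner $O(1/\delta_0)$ times therefore decides the instance in randomized polynomial time. □

### E.3. Proof of Theorem 4.6

Draw $w$ uniformly from the unit sphere, and then $a\sim N\big(0,\frac34(I-ww^\top)\big)$. Let $B$ be the convex hull of

$$\big\{u:\ |u|\le d^{1/4},\ |w^\top u|\le1/10\big\}\cup\{\pm a\}.$$

With probability $1-o(1)$, this ball has aspect ratio at most $d$. Since $H(w)\le1/10$,

$$\mathrm{OPT}_B\le\Psi(1/2,\,0.1,\,-0.7)=\tfrac12\Phi(-1.2)+\tfrac12\Phi(0.8)<0.452.$$

For a fixed unit query $v$, the oracle gives the same answer for $B$ as for $d^{1/4}B_2$, unless $|w^\top v|>d^{-1/4}/10$ or $|a^\top v|\ge d^{1/4}$. These events have total probability at most $4e^{-\sqrt d/200}$.

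Run the learner with the oracle for $d^{1/4}B_2$, and call its output $f_0$. This output is independent of $(w,a)$. By a union bound over the queries of this run, the learner also outputs $f_0$ on $B$, with probability $1-o(1)$.

Let the attacker add $a$ to positive examples and leave negative examples unchanged. The vector $a$ is rotation invariant, and $\frac43|a|^2$ has the $\chi^2_{d-1}$ law. Its distribution is thus within $o(1)$ of $N(0,\frac34I)$ in total variation.

After averaging over $(w,a)$, the attacked positive class is therefore within $o(1)$ of $N(0,I)$, which is the negative class. Hence $\mathbb E\,E_B(f_0)\ge1/2-o(1)$. For large $d$, some realization of $B$ with aspect ratio at most $d$ has expected regret at least $0.048-o(1)>1/25$. □
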